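# Editing Compressed Randomized Response: Tight Space Bounds for Sparse Vectors under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized response of a length-$n$ vector with $d$ ones can be compressed to fewer bits than the vector itself. We ask whether the compressed form can replace the vector, so that a user discards her data and applies later changes to a private sketch. We determine the cost of such editing for privacy budgets $\varepsilon\le1$. When every update is known to change the vector, a sketch of $O(\varepsilon^2d\log(2/\varepsilon))$ bits supports constant-time updates under pure differential privacy. It decodes to the joint law of randomized response, up to total variation $e^{-\Omega(\varepsilon^2d)}$, and its privacy loss is $(1+\eta)\varepsilon$ for any fixed $\eta>0$ and small $\varepsilon$. We prove that this size is optimal, including the logarithm, which a static message avoids. If an insertion may repeat, the optimal size becomes $\Theta(d)$. If a deletion may name an absent element, it becomes $\Theta(n)$, even for $d=1$. Finally, a sketch that grows by $b$ bits per insertion has optimal privacy loss $\Theta(\ln(1+\varepsilon\sqrt{\log_bn}))$ over a wide range of $b$.

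## 1 Introduction

**Randomized response** protects a binary vector by flipping each entry independently. Estimators for graphs, ratings and genomes rely on this simple law. Its output is dense, however, even if only $d\ll n$ input entries are ones.

Hillebrand, Suppakitpaisarn and Shibuya [9] compress this output to $O(\varepsilon d)$ bits, with linear encoding time and constant access time. They apply the **Poisson private representation** (PPR) [11] to random chunks of the vector, which multiplies the privacy budget by more than two. For small $\varepsilon$, the optimal static size is of order $\varepsilon^2d$, the divergence from the randomized response of the zero vector [8, 11]. Bang and Lee [3] study how static exact simulation changes when the transcript must retain, or nearly retain, the original local privacy bound. Compact private representations with other output laws appear in [2, 17].

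These encoders take the whole vector as input, whereas friend lists and rating histories arrive one event at a time. Uncompressed randomized response handles this easily. The device overwrites one noisy bit per event and never stores the true vector, so its memory is private if inspected once. This property is called **pan-privacy** [6]. We ask how much of the compression survives when it is required.

### 1.1 Our Contributions

The answer depends on what is known when an update is made. An update is *informed* if it is promised to insert an absent element or delete a present one. Without this promise it is *blind*. The table gives the optimal size for $\varepsilon\le1$, privacy loss $O(\varepsilon)$, $d\ge7/\varepsilon^2$, and $n$ at least a large multiple of $d/\varepsilon^3$. Each decoded bit must have approximately the error probability of randomized response (Definition 2).

| Supported updates | Size in bits | Source |
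|---|---|---|
| None | $\Theta(\varepsilon^2d)$ as $d\to\infty$ | [8, 11] |
| Informed insertions, with or without informed deletions | $\Theta(\varepsilon^2d\log(2/\varepsilon))$ | Theorems 2–4 |
| Blind insertions | $\Theta(d)$ | Theorem 7 |
| Insertions and blind deletions | $\Theta(n)$ | Theorem 7 |

**An editable randomized response.** Our sketch is a CountSketch [5] with modular counters and initial noise. Noisy linear sketches are well known [13, 16], and Zhou et al. [18] already use about $\varepsilon^2d$ bins for sparse aggregation. These works bound estimation error. Our contribution is a decoder that recovers the *joint law* of all $n$ bits. Its total variation error is exponentially small in the number of counters, and zero with $O(d)$ counters.

**The price of informed updates.** For filters without false negatives, updates add $\Theta(d)$ bits at constant error [10, 12], which is a constant factor. For randomized response we prove an unbounded factor, $\log(1/\varepsilon)$. We borrow the information cost and the summation over time scales from the coin-problem bound of Braverman, Garg and Woodruff [4]. We combine them with a martingale inequality for membership queries.

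**The price of growth.** The message of [9] scales with the user's own sparsity. A non-private filter can track its current sparsity at an extra $\Theta(\log\log d)$ bits per element [15]. A private sketch with loss $O(\varepsilon)$ needs $n^{\Omega(1)}$ bits per element to do so. Theorems 5 and 6 give the trade-off.

**The price of blind updates.** Agarwala and Even [1] show that dropping the update promises can force a filter to use $\Omega(\log\binom nd)$ bits. Without privacy, $O(d\log n)$ bits always suffice. With a private state, blind deletions force $\Omega(n)$ bits. Memory lower bounds caused by privacy are also known for user-level streaming problems [7].

## 2 Preliminaries

### 2.1 Bernoulli Factories

A *sign* is a random variable with values $\pm1$.

**Theorem 1 (Nacu and Peres [14]).** *Let $I\subset(0,1)$ be a closed interval and let $F:I\to(0,1)$ be real analytic. Some algorithm reads independent coins with unknown heads probability $y\in I$ and outputs a coin with heads probability $F(y)$. The number of coins read has an exponential tail.*

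Taking $F$ affine gives an *$A$-amplifier* for each $A\ge1$. It turns signs of mean $g$, where $|g|\le1/(2A)$, into a sign of mean $Ag$.

### 2.2 Randomized Response and Private Sketches

We identify $x\in\{0,1\}^n$ with its support, and write
$$p=\frac1{1+e^\varepsilon},\qquad a=1-2p=\tanh(\varepsilon/2),\qquad\gamma=a/p=e^\varepsilon-1 .$$
Randomized response $\mathrm{RR}_\varepsilon(x)$ flips each bit of $x$ independently with probability $p$. For $\varepsilon\le1$, both $a$ and $\gamma$ are $\Theta(\varepsilon)$.

A *sketch* has free public randomness $U$, as in [9, 11], and a state $M$. It starts from the empty set. An update computes the next state from $U$, $M$, the operation and fresh private coins. The decoder computes $Z\in\{0,1\}^n$ from $U$, $M$ and fresh coins.

An update sequence is *legal* if it uses only supported operations and keeps $|x|\le d$. The capacity $d$ is public, and sequences do not depend on the sketch's randomness. The *size* is the expected length of a prefix-free encoding of $M$, maximized over legal sequences. Entropy and information are measured in nats, so size $S$ implies $H(M\mid U)\le S\ln2$, also for a random legal sequence.

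**Definition 1 (Privacy).** A sketch is *$\varepsilon'$-private* if any two legal sequences, with results $x,x'$ and states $M,M'$, satisfy
$$\mathbb P[(U,M)\in E]\le e^{\varepsilon'\|x-x'\|_1}\,\mathbb P[(U,M')\in E]\quad\text{for all events }E.$$

This is the metric privacy of [9], applied to a single observation of the state.

**Definition 2 (Accuracy).** A sketch is *$\beta$-faithful* if, after every legal sequence, $Z$ is within total variation $\beta$ of $\mathrm{RR}_\varepsilon(x)$. It is *calibrated* if, after every legal sequence, $|\mathbb P[Z_i\ne x_i]-p|\le a/10$ for every $i$.

Our lower bounds assume only calibration, which follows from $(a/10)$-faithfulness.

## 3 Our Algorithm: Editable Randomized Response

Fix $\eta\in(0,1]$ and put $\delta=\eta/20$. In Sections 3 and 4, constants depend only on $\eta$, and the integer $m$ exceeds a sufficiently large constant.

**Issue of PPR: The Encoder Needs the Vector.** The transmitted index depends on a whole chunk, and recomputing it requires that chunk. We use counters, which can be updated without it.

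**Our Idea 1: Modular Counters with Nearly Triangular Noise.** The $2\pi$-periodic triangle wave $1-2|\phi|/\pi$ has positive cosine coefficients at odd frequencies and no others. Let
$$f(\phi)=\sum_{k\le D,\ k\text{ odd}}f_k\cos k\phi$$
be one of its Fejér means, with $D$ large enough that $f(0)\ge1-\delta/2$. Then $f_k\ge0$, $f_1>0$, $\sum f_k\le1$ and $|f'|\le2/\pi$.

Let $q$ be the largest even integer with $4\delta/q\ge\gamma/(1-4\delta)$, and put $\theta=2\pi/q$. As $\varepsilon\to0$, we have $4\delta/(q\varepsilon)\to1/(1-4\delta)$. So there is $\varepsilon_0=\varepsilon_0(\eta)\le1$ such that, for $\varepsilon\le\varepsilon_0$,
$$q>2D,\qquad\gamma\le\theta\le\delta/2,\qquad\theta=\Theta(\varepsilon),\qquad\frac{4\delta}{q(1-\delta)}\le(1+\eta)\varepsilon.\tag{1}$$
We assume $\varepsilon\le\varepsilon_0$ until Corollary 1. The noise $\xi\in\mathbb Z_q$ has law $\mathbb P[\xi=y]=(1+\delta f(\theta y))/q$.

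Let $L\ge1$ be a constant chosen below, and let $m'=\lfloor\delta m/(2L)\rfloor$. We use at most $m$ counters:

- $\lfloor(1-2\delta)m\rfloor$ *main* counters, each of weight $\nu_j=1/m$;
- $2m'$ *signal* counters and $2m'$ *load* counters, each of weight $\nu_j=L/m$. Half of each kind are kept in reserve.

Independently for each $i$, the public randomness supplies a fair sign $\sigma_i$ and an independent index $h(i)$. This index equals $j$ with probability $\nu_j$, and equals $\bot$ with the remaining probability.

> **Algorithm 1: Maintain the sketch**
>
> 1. Initialize every counter $y_j$ with an independent private copy of $\xi$.
> 2. To insert $i$, add $\sigma_i$ to $y_{h(i)}$ modulo $q$. To delete $i$, subtract it. If $h(i)=\bot$, do nothing.

**Issue of CountSketch: Collisions.** Reading each entry from its own counter does not give randomized response. The error probability depends on the unknown $|x|$, and the errors are dependent.

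**Our Idea 2: Treat the Counters as Coins.** Put $\rho=\mathbb E\cos\theta\xi=\delta f_1/2$. From each counter the decoder draws a sign $\omega_j$. For main, signal and load counters, its mean is respectively
$$\operatorname{sgn}\sin\theta y_j,\qquad\sin\theta y_j,\qquad(\rho-\cos\theta y_j)/2.$$
Let $T_j=\sum_{i\in x:\,h(i)=j}\sigma_i$. Given $U$, the signs are independent, and their means are the following functions of $T=T_j$:
$$G_1(T)=\sum_{k\le D}\alpha_k\sin k\theta T,\qquad G_2(T)=\rho\sin\theta T,\qquad G_3(T)=\tfrac\rho2(1-\cos\theta T).$$
Here $\alpha_k=\frac{\delta f_k}q\sum_y\sin(k\theta y)\operatorname{sgn}\sin\theta y$, so $\sum|\alpha_k|\le1$. A telescoping sum and $f(\theta)\ge1-\delta$ give
$$G_1(1)=\sum_{y=1}^{q/2-1}\big(\mathbb P[\xi=y-1]-\mathbb P[\xi=y+1]\big)=\frac{2\delta}q\big(f(0)+f(\theta)\big)\ge\frac\gamma{1-3\delta}.$$
Hence $\Lambda:=\gamma m/G_1(1)\le(1-3\delta)m$.

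Lemma 1 will show that, in a generating function for the output law, the three kinds of counter act as independent signs with means
$$
\begin{aligned}
g_1&=\sum_k\alpha_k\,e^{-v(1-\cos k\theta)/\theta^2}\sin\frac{u\sin k\theta}\theta,\\
g_2&=\rho\,e^{-Lv(1-\cos\theta)/\theta^2}\sin\frac{Lu\sin\theta}\theta,\\
g_3&=\tfrac\rho2\big(1-e^{-Lv(1-\cos\theta)/\theta^2}\big).
\end{aligned}
$$
Here $u,v$ are complex variables. The linear part of $g_1$ is $\lambda u$, where $\lambda=G_1(1)/\theta$. Randomized response corresponds to $e^{\Lambda\lambda u}$, while a Poisson number of main counters gives $e^{\Lambda g_1}$. It remains to supply the difference $\lambda u-g_1$.

**Our Idea 3: Cancel the Collisions with a Bernoulli Factory.** On $|u|,|v|\le1$, this difference is bounded by $C_0=e^{D^2+D}+D$, and it vanishes to second order at the origin. The Schwarz lemma gives $|\lambda u-g_1|\le C_0\max(|u|,|v|)^2$. Near the origin we can solve for $u$ and $v$:
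$$Lu=\frac\theta{\sin\theta}\arcsin\frac{g_2}{\rho-2g_3},\qquad Lv=-\frac{\theta^2}{1-\cos\theta}\ln\Big(1-\frac{2g_3}\rho\Big).\tag{2}$$
For $|g_2|,|g_3|\le\rho/10$, both right sides are analytic and have modulus below one. Therefore
$$R(g_2,g_3):=L^2(\lambda u-g_1)=\sum_{k\text{ odd},\ l\ge0}R_{kl}\,g_2^kg_3^l$$
is bounded there by $C_0$. Its coefficients are real, and $|R_{kl}|\le C_0(10/\rho)^{k+l}$ by Cauchy's estimate.

A *block* is the following procedure. Draw an odd $k\ge1$ and an $l\ge0$ with probability $\frac342^{-k-l}$. Run the $(20/\rho)$-amplifier $k$ times on unread signal signs and $l$ times on unread load signs. Output the product of the results and an independent sign of mean $R_{kl}(\rho/10)^{k+l}/C_0$.

If the input signs have real means $g_2,g_3\in[-\rho/40,\rho/40]$, the output has mean $\kappa R(g_2,g_3)$, where $\kappa=3/(4C_0)$. On fair inputs, the number $N$ of signs read has an exponential tail, and its law depends on neither $L$ nor $\varepsilon$. We can thus set $L=\lceil4\,\mathbb EN/(\kappa\delta)\rceil$.

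> **Algorithm 2: Decode the sketch**
>
> 1. Draw the signs $\omega_j$. Set every $B_j$, and also $B_\bot$, to $0$.
> 2. Draw $K\sim\mathrm{Poisson}(\Lambda)$. Set $B_j=\omega_j$ for the first $K$ main counters.
> 3. Run $K'\sim\mathrm{Poisson}(\Lambda/(\kappa L^2))$ blocks on the non-reserve counters. For each signal counter read by a block, set $B_j$ to that block's output.
> 4. Independently for each $i$, set $Z_i=1$ with probability $p(1+\zeta_i)$, where $\zeta_i=\sigma_iB_{h(i)}$.
>
> If step 2 or 3 runs out of counters (an *overflow*), fair signs replace the missing ones.

## 4 Theoretical Analysis

We begin with privacy.

**Theorem 2.** *Algorithm 1 is $(1+\eta)\varepsilon$-private under informed updates.*

*Proof.* We have $y_j=\xi_j+T_j$, whatever the order of updates. Changing one coordinate of $x$ shifts at most one $T_j$ by one. The log-probabilities of adjacent noise values differ by at most $\frac{2\delta\theta}{\pi(1-\delta)}=\frac{4\delta}{q(1-\delta)}$. Now apply (1). ∎

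**Theorem 3.** *For every $\beta\in[0,1]$, the sketch has a $\beta$-faithful decoder with*
$$m=O\big(\varepsilon^2d+\min\{d,\log(2/\beta)\}\big)$$
*counters of $O(\log(2/\varepsilon))$ bits each. For calibration, $m=O(1+\varepsilon^2d)$ suffices.*

Suppose $|x|=t+r$. Let $\mu_{t,r}$ be the expectation of $\prod\zeta_i$ over $t$ specified elements of $x$. By symmetry it depends only on $t$ and $r$. Our aim is to show $\mu_{t,r}\approx\gamma^t$. Define the entire function
$$\Psi(s,w)=e^{-w}\sum_{t,r\ge0}\mu_{t,r}\frac{s^tw^r}{t!\,r!},\qquad\text{and put}\quad u=\frac{\theta s}m,\quad v=\frac{\theta^2w}m.$$
Let $\mathbb E_0$ denote expectation when the decoder is given independent fair signs $\omega_j$.

**Lemma 1.** *Suppose $B_j\in\{-1,0,1\}$ is computed from $\omega$ and fresh coins by any rule that sets $B_j=0$ on load counters. Then $|\mu_{t,r}|\le2^m(D\theta)^t$, and*
$$\Psi=\mathbb E_0\Big[\prod_{\rm main}(1+\omega_jB_jg_1)\prod_{\rm signal}(1+\omega_jB_jg_2)\prod_{\rm load}(1+\omega_jg_3)\Big].\tag{3}$$

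*Proof.* Given $U$, the density of $\omega$ relative to fair signs is $\prod_j(1+\omega_jG_{(j)}(T_j))$, where $G_{(j)}$ is the mean function of counter $j$. Hence
$$\mu_{t,r}=\mathbb E_0\,\mathbb E_{h,\sigma}\Big[\prod_{i=1}^t\sigma_iB_{h(i)}\prod_j\big(1+\omega_jG_{(j)}(T_j)\big)\Big].$$
Fix $\omega$ and $B$. Expand the second product into characters $\prod_je^{\mathrm ik_j\theta T_j}$, where $|k_j|\le D$. The absolute values of the coefficients sum to at most $2^m$. The elements are hashed independently, so one character contributes
$$\Big(\mathrm i\sum_j\nu_jB_j\sin k_j\theta\Big)^t\Big(1-\sum_j\nu_j(1-\cos k_j\theta)\Big)^r.$$
This has modulus at most $(D\theta)^t$, which proves the first claim.

Summing this contribution against $e^{-w}s^tw^r/(t!\,r!)$ gives
$$\prod_j\exp\big(\mathrm is\nu_jB_j\sin k_j\theta-w\nu_j(1-\cos k_j\theta)\big).$$
This factors over the counters, so we may recombine the characters one counter at a time. Doing so replaces $G_1,G_2,G_3$ by $B_jg_1,B_jg_2,g_3$. ∎

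**Lemma 2.** *There are constants $c,r_0>0$ such that Algorithm 2 satisfies $|\Psi-e^{\gamma s}|\le e^{-cm}$ whenever $|u|,|v|\le r_0$.*

*Proof.* Consider the decoder on fair signs, and let $W$ be the number of signs it uses, including replacements. Step 2 uses a Poisson number with mean at most $(1-3\delta)m$. Step 3 uses a compound Poisson number with mean at most $\delta m/(4L)$, whose summands have exponential tails.

By Chernoff's bound, overflow has probability at most $e^{-4cm}$ for some constant $c>0$. The compound Poisson formula also gives $\mathbb E_0(1+\tau)^{2W}\le e^{cm}$ for a small enough constant $\tau\in(0,\rho/40]$. Choose $r_0$ so that $|g_1|,|g_2|,|g_3|<\tau$ on $|u|,|v|\le r_0$. The formulas for the $g$'s allow a choice independent of $\theta$.

Let $\Psi^*$ be the right side of (3) with an unlimited supply of counters. The two integrands agree unless there is an overflow, and each has modulus at most $(1+\tau)^W$. By Cauchy–Schwarz,
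$$|\Psi-\Psi^*|\le2e^{cm/2}e^{-2cm}\le e^{-cm}.$$

We now compute $\Psi^*$. Each main counter used contributes the factor $1+g_1$. For a block, first take $g_2,g_3$ real. On the event that its output is $o\in\{\pm1\}$, its product in (3) is the likelihood ratio of the signs read, for input means $(og_2,g_3)$ against fair inputs. Since $R$ is odd in its first argument, the block contributes
$$\sum_{o=\pm1}\mathbb P_{og_2,\,g_3}[\text{output}=o]=\sum_{o=\pm1}\frac{1+o\kappa R(og_2,g_3)}2=1+\kappa R(g_2,g_3).$$
The block's contribution is analytic on $|g_2|,|g_3|<\tau$, because $\mathbb E_0(1+\tau)^N<\infty$. So the identity extends to complex values.

The blocks are independent. Averaging over $K$ and $K'$ gives
$$\Psi^*=\exp(\Lambda g_1+\Lambda R/L^2)=\exp(\Lambda\lambda u)=e^{\gamma s}.\qquad∎$$

*Proof of Theorem 3.* **Moments.** Let $\psi_{tl}$ be the coefficient of $s^tw^l$ in $\Psi-e^{\gamma s}$. Multiplying by $e^w$ and comparing coefficients gives
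$$\mu_{t,r}-\gamma^t=t!\sum_{l\le r}\psi_{tl}\frac{r!}{(r-l)!}.\tag{4}$$
By Lemma 2 and Cauchy's estimate, $|\psi_{tl}|\le e^{-cm}(\theta/r_0m)^t(\theta^2/r_0m)^l$.

Take $m\ge2\theta^2d/r_0$ and $r\le d$. For $t\le m$, we have $t!\le m^t$, so (4) has modulus at most $2e^{-cm}(\theta/r_0)^t$. For $t>m$, Lemma 1 and $\gamma\le\theta$ bound it by $2^{m+1}(D\theta)^t\le2e^{-cm}(2e^cD\theta)^t$. Thus, for a constant $C$ and all $t$,
$$|\mu_{t,r}-\gamma^t|\le2e^{-cm}(C\theta)^t.\tag{5}$$

**Total variation.** The state does not depend on the signs $\sigma_i$ with $i\notin x$. The corresponding $Z_i$ are therefore independent Bernoulli$(p)$ variables, independent of the other outputs.

Put $\chi(1)=1$ and $\chi(0)=-p/(1-p)$. Relative to independent Bernoulli$(p)$ bits, $(Z_i)_{i\in x}$ has density $\mathbb E\prod_{i\in x}(1+\zeta_i\chi(z_i))$. Randomized response has density $\prod_{i\in x}(1+\gamma\chi(z_i))$. The products of $\chi(z_i)$ over distinct subsets are orthogonal and have norm at most one. By Cauchy–Schwarz and (5),
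$$4\,\mathrm{TV}^2\le\sum_t\binom{|x|}t(\mu_{t,|x|-t}-\gamma^t)^2\le4\exp(C^2\theta^2d-2cm).\tag{6}$$
So $m=O(\varepsilon^2d+\log(2/\beta))$ suffices. The calibration claim follows from (5) with $t=1$.

**Exactness.** It remains to obtain $\beta=0$ with $m=O(d)$. Let $\Phi=e^{\gamma s}/\Psi-1$. Since $|\gamma s|\le m|u|$, Lemma 2 shows that $\Phi$ is analytic and bounded by $2e^{-cm/2}$ on $|u|,|v|\le\min(r_0,c/2)$.

By (2), we may write $\Phi=\sum\Phi_{kl}g_2^kg_3^l$, with real coefficients, on a polydisc of constant radius $r_1\le1$. Only terms with $k\ge1$ occur, because $\Psi(0,w)=1$. If $m$ is a large enough multiple of $d$, then $m'\ge d$ and
$$\sum_{k+l\le d}|\Phi_{kl}|\le2d^2r_1^{-d}e^{-cm/2}\le1.$$

Add the following step before step 4. With probability $|\Phi_{kl}|$, for $k+l\le d$, take $k$ signal counters and $l$ load counters from the reserve. With the remaining probability, do nothing. Choose the $k$ signs $B_j$ uniformly, subject to
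$$\prod_{\rm signal}\omega_jB_j\prod_{\rm load}\omega_j=\operatorname{sgn}\Phi_{kl}.$$
Under $\mathbb E_0$, these $k+l$ factors are uniform subject to their product. So every nonempty proper subproduct has mean zero.

By (3), the new step multiplies $\Psi$ by $1+\sum_{k+l\le d}\Phi_{kl}g_2^kg_3^l$. The new generating function therefore agrees with $e^{\gamma s}$ through total degree $d$. By (4), $\mu_{t,r}=\gamma^t$ whenever $t+r\le d$, and the sum in (6) vanishes. ∎

**Corollary 1.** *For every $\varepsilon>\varepsilon_0(1)$, there is a $0$-faithful, $O(\varepsilon)$-private sketch for informed updates of size $O(\varepsilon d)$.*

*Proof.* Keep an odd number $O(\varepsilon)$ of independent exact sketches with parameter $\varepsilon_0(1)$, and take coordinatewise majorities. By Hoeffding's inequality, this is randomized response with flip probability at most $p$. Further independent flips raise that probability to $p$. ∎

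**Computation and communication.** An update changes at most one counter. Assume unit-cost sampling and access to the coefficients, which do not depend on the data. Then steps 1–3 take $O(m)$ expected time, since the true law of $\omega$ has density at most $2^m$ and $\mathbb E_0(1+\tau)^{2W}\le e^{cm}$. Each $Z_i$ then takes constant time. A user who has finished editing can transmit $B$, which has only $O(m)$ bits.

## 5 Lower Bounds

Throughout this section $\varepsilon\le1$, and constants are absolute.

### 5.1 Informed Insertions

**Theorem 4.** *Let $d\ge3/a$ and $n\ge1000d/a^3$. Every calibrated sketch supporting informed insertions, private or not, has size $S\ge\frac1{128}a^2d\log_2(1/a)$.*

Assume $n\ge2d$, and insert a uniformly random sequence $X_1,\dots,X_d$ of distinct elements. Let $M_t$ be the state after $t$ insertions, and let $Z$ be the final output. Write $\mathcal F_t=(U,M_0,X_1,M_1,\dots,X_t,M_t)$. The future depends only weakly on this history:
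$$I(\mathcal F_t;X_{>t})=I(X_{\le t};X_{>t})=\sum_{k=0}^{d-t-1}\ln\frac{n-k}{n-t-k}\le\frac{t(d-t)}{n-d}\le\frac{d^2}n.\tag{7}$$

A *window* is a triple $(s,l,t)$ with $0\le s<l\le t\le d$. For a window, put $V=(\mathcal F_s,X_{<l})$. Let $\varphi\in\mathbb R^n$ be the law of $X_l$ given $V$. It is uniform on the unused elements, so its entries are at most $2/n$. Let $\varphi'$ be the law of $X_l$ given $(V,M_t)$, and put
$$\iota=I(X_l;M_t\mid V),\qquad\iota'=I(X_l;X_{>t}\mid V,M_t).$$
By (7), $\iota'\le d^2/n$.

The next lemma expresses the main obstacle. A single output $Z$ must correlate with what was learned in every window, but these increments are orthogonal.

**Lemma 3.** *Take windows $(s_k,l_k,t_k)$ with $t_k\le s_{k+1}$. Write $\varphi'_k-\varphi_k=A_k+A'_k$, where both vectors are functions of $(V_k,M_{t_k})$. For a calibrated sketch,*
$$\sum_k\Big(0.8a-\frac dn-\sqrt{\iota'_k}\Big)\le\frac12\Big(n\sum_k\mathbb E\|A_k\|_2^2\Big)^{1/2}+\sum_k\mathbb E\|A'_k\|_1 .$$

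*Proof.* Consider one window. The output is generated from $(U,M_t,X_{>t})$ and fresh coins, so $I(X_l;Z\mid V,M_t)\le\iota'$. Pinsker's inequality and calibration give
$$\mathbb E\langle Z,\varphi'\rangle\ge\mathbb EZ_{X_l}-\sqrt{\iota'}\ge1-p-a/10-\sqrt{\iota'}.$$
The vector $\varphi$ is determined by the sequence, and it puts mass at most $d/n$ on the final set. Hence $\mathbb E\langle Z,\varphi\rangle\le p+a/10+d/n$.

The left side of the lemma is thus at most $\mathbb E\langle Z,\Delta\rangle$, where $\Delta=\sum_k(\varphi'_k-\varphi_k)$. The entries of $\Delta$ sum to zero, so $\langle Z,\Delta\rangle\le\frac12\|\Delta\|_1$.

Next, $V_{k+1}$ determines $(V_k,M_{t_k})$, and $\mathbb E[\varphi'_k-\varphi_k\mid V_k]=0$. Therefore
$$\Delta=\sum_k\big(A_k-\mathbb E[A_k\mid V_k]\big)+\sum_k\big(A'_k-\mathbb E[A'_k\mid V_k]\big).$$
The terms of the first sum are orthogonal martingale differences. Its expected $\ell_1$ norm is therefore at most $(n\sum_k\mathbb E\|A_k\|_2^2)^{1/2}$. The second sum has expected $\ell_1$ norm at most $2\sum_k\mathbb E\|A'_k\|_1$. ∎

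*Proof of Theorem 4.* Use all windows $(l-1,l,t)$, so that $V=\mathcal F_{l-1}$. For fixed $t$, the chain rule bounds the sum of $\iota$ over $l$ by $H(M_t\mid U)\le S\ln2$. Likewise, by (7), the sum of $\iota'$ over $l$ is at most $d^2/n$. Let $H_w$ and $H'_w$ be the sums of $\iota$ and $\iota'$ over windows of width $t-l+1=w$. Then
$$\sum_wH_w\le dS\ln2,\qquad\sum_wH'_w\le d^3/n.$$
Call $w$ *good* if $H'_w\le a^2d/100$. At most $100d^2/(na^2)\le ad/10$ widths are not good.

Take, entrywise, $A=2\sqrt\varphi(\sqrt{\varphi'}-\sqrt\varphi)$ and $A'=(\sqrt{\varphi'}-\sqrt\varphi)^2$. Squared Hellinger distance is at most KL divergence, so $\mathbb E\|A'\|_1\le\iota$. Also $n\|A\|_2^2\le8\|A'\|_1$.

Fix a good $w\le d/2$. There are between $d/2$ and $d$ windows of this width. Apply Lemma 3 to each residue class of $l$ modulo $w$, and sum the results using Cauchy–Schwarz. Since $d/n\le0.1a$,
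$$\frac{ad}4\le0.7a\cdot\frac d2-\sqrt{dH'_w}\le\sqrt{2wH_w}+H_w.$$
One of the last two terms is at least $ad/8$. For $w\ge ad/16$, either case gives $H_w\ge a^2d^2/(128w)$.

Finally, put $w_0=\lceil ad/16\rceil+\lfloor ad/10\rfloor$. Since $ad\ge3$, we have $w_0\le ad/2$. The sum of $1/w$ over good $w\in[ad/16,d/2]$ is at least $\sum_{w=w_0}^{\lfloor d/2\rfloor}1/w\ge\ln(1/a)$. Hence $dS\ln2\ge a^2d^2\ln(1/a)/128$. ∎

### 5.2 Sketches That Grow

A *growing sketch* accepts up to $n$ informed insertions and has size at most $S(t)$ after $t$ of them. We allow $t$ to be public, just as the number of chunks in [9] is set from the sparsity. Call the sketch *weakly $\varepsilon'$-private* if legal sequences of equal length that differ in $r$ positions give laws of $(U,M)$ within a factor $e^{r\varepsilon'}$. Definition 1 implies weak $2\varepsilon'$-privacy.

**Theorem 5.** *Consider a calibrated, weakly $\varepsilon'$-private growing sketch. Suppose the integers $0=t_0<\dots<t_J\le a\sqrt n/20$ satisfy $t_k-t_{k-1}\ge200S(t_{k-1})/a^2$. Then*
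$$e^{2\varepsilon'}\ge1+0.8a\sqrt J.$$

In particular, for fixed $\varepsilon$, *any* size bound $S(t)$ independent of $n$ forces $\varepsilon'\to\infty$ as $n\to\infty$.

*Proof.* Take $d=t_J$, and consider a window $(t_{k-1},l,t_k)$. Let $\bar\varphi$ be the law of $X_l$ given $(U,X_{<l},M_{t_k})$. This conditions on only one state. Set $A_k=\bar\varphi-\varphi$ and $A'_k=\varphi'-\bar\varphi$.

Exchanging the names of two unused elements preserves $X_{<l}$ and changes at most two positions of the sequence. By privacy, the entries of $\bar\varphi$ on unused elements are within a factor $e^{2\varepsilon'}$ of each other. Thus $|A_k|\le(e^{2\varepsilon'}-1)\varphi$ entrywise, and $n\|A_k\|_2^2\le2(e^{2\varepsilon'}-1)^2$.

Given $(U,X_{<l},M_{t_{k-1}})$, all earlier states are independent of $(X_l,M_{t_k})$. Hence
$$\mathbb E\,\mathrm{KL}(\varphi'\|\bar\varphi)=I(X_l;M_{t_{k-1}}\mid U,X_{<l},M_{t_k}).$$
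By the chain rule, the sum of these terms over $l\in(t_{k-1},t_k]$ is at most $S(t_{k-1})$. Choose $l_k$ for which the term is at most $a^2/200$. Pinsker's inequality gives $\mathbb E\|A'_k\|_1\le a/10$.

Both $d/n$ and $\sqrt{\iota'_k}$ are at most $a/20$. Lemma 3 now gives
$$0.7aJ\le(e^{2\varepsilon'}-1)\sqrt{J/2}+0.1aJ,$$
which implies the claim. ∎

**Theorem 6.** *Let $C\max\{1/\varepsilon,\log n\}\le b\le n^{1/10}$, where $C$ is a large constant. The optimal weak privacy loss of a calibrated growing sketch with $S(t)=b(t+1)$ is*
$$\Theta\big(\ln(1+\varepsilon\sqrt{\log_bn})\big).$$
*A $0$-faithful sketch attains this order.*

*Proof.* For the lower bound, take $t_k=\lceil800b/a^2\rceil^k\le b^{3k}$ for $k\ge1$. Since $20/a\le b$, Theorem 5 applies with $J=\lfloor(\frac12\log_bn-1)/3\rfloor=\Omega(\log_bn)$.

For the upper bound we chain sketches of increasing capacity, as is usual for growing filters (see [15]). Assume first that $\gamma\le1/10$. Let $Q=\lceil\sqrt b\rceil$ and $J=\lceil\log_Qn\rceil$. Define $\varepsilon_1$ by $\sinh(\varepsilon_1/2)=10\gamma\sqrt J$, so that $\varepsilon\le\varepsilon_1=O(\ln(1+\varepsilon\sqrt J))$.

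For $1\le k\le J$, level $k$ is an independent exact sketch from Theorem 3 or Corollary 1, with parameter $\varepsilon_1$ and capacity $Q^k$. It is allocated when first used. We store $t$, and send insertion $t$ to the first level with $Q^k\ge t$. The allocated capacity is at most $2Qt$, so the size is $O((t+1)\sqrt b\log b)\le b(t+1)$. Changing $r$ positions changes the levels' sets by at most $2r$ elements in total. The weak privacy loss is therefore $O(\varepsilon_1)$.

Decode every level, simulating the unallocated ones as empty. Let $W_i$ count the levels that report a one at $i$, and put $p_1=1/(1+e^{\varepsilon_1})$. The $W_i$ are independent. Each is distributed as $W'\sim\mathrm{Bin}(J-1,p_1)$ plus an independent bit, whose mean is $p_1$ if $x_i=0$ and $1-p_1$ if $x_i=1$.

Let $j$ be a mode of $W'$. In these two cases, the event $W_i>j$ has probabilities $\alpha$ and $\alpha+\Gamma$, where
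$$\Gamma=\tanh(\varepsilon_1/2)\,\mathbb P[W'=j]\ge\tfrac17\tanh(\varepsilon_1/2)\min\{1,(Jp_1)^{-1/2}\}\ge\gamma.$$
The first inequality follows from Chebyshev's inequality. The second uses $\tanh(\varepsilon_1/2)\ge7\gamma$ and $\tanh(\varepsilon_1/2)/\sqrt{p_1}\ge\sinh(\varepsilon_1/2)$.

Output $Z_i=1$ with probability $p+\frac a\Gamma(\mathbf 1[W_i>j]-\alpha)$. This lies in $[0,2p]$, and its mean is $p$ or $1-p$ in the two cases. So $Z$ is exactly $\mathrm{RR}_\varepsilon(x)$. For $\gamma>1/10$, combine a constant number of such sketches as in Corollary 1. ∎

### 5.3 Blind Updates

**Theorem 7.** *Let $1\le d\le n$. A calibrated, $\varepsilon'$-private sketch has size*
$$S\ge\frac k4\Big(\frac a{e^{\varepsilon'}-1}\Big)^2,$$
*where $k=d$ if it supports blind insertions, and $k=n$ if it supports informed insertions and blind deletions. For $\varepsilon'=\varepsilon$, sizes $10d$ and $n$ respectively are attainable.*

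*Proof.* Let $V=(U,M_0)$. Let $\ell_i$ be the density of $(U,M)$ after the single insertion of $i$, relative to the law of $V$. Privacy gives $|\ell_i-1|\le e^{\varepsilon'}-1$. This is the only use of privacy.

Starting from $V$, apply the blind operation to the elements of a uniformly random $Y\subseteq[k]$, in increasing order. Call the resulting state $M$, and put
$$\Delta_i(V)=\mathbb P[Z_i=1\mid V,i\notin Y]-\mathbb P[Z_i=1\mid V,i\in Y].$$

Fix $i\in[k]$, and compare this run with one that first inserts $i$. Both runs are legal. If $i\notin Y$, the extra insertion changes the final $x_i$, so it raises $\mathbb P[Z_i=1]$ by at least $0.8a$. If $i\in Y$, it leaves the final $x_i$ unchanged, so it changes that probability by at most $0.2a$. The extra insertion simply reweights the starting pair by $\ell_i$. Hence
$$\mathbb E[(\ell_i-1)\Delta_i]\ge0.6a,\qquad\text{so}\qquad\mathbb E|\Delta_i|\ge\frac{0.6a}{e^{\varepsilon'}-1}.$$
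The indicators $\mathbf 1[i\in Y]$ are independent given $V$. Data processing and Pinsker's inequality give
$$S\ln2\ge I(Y;M\mid V)\ge\sum_{i\le k}I(\mathbf 1[i\in Y];Z_i\mid V)\ge\frac12\sum_{i\le k}\mathbb E\Delta_i^2\ge0.18k\Big(\frac a{e^{\varepsilon'}-1}\Big)^2.$$
This proves the lower bound, since $0.18/\ln2>1/4$.

The upper bounds use the overwriting technique of [6]. For blind deletions, store $\mathrm{RR}_\varepsilon(x)$ and redraw each updated bit. For blind insertions, hash into $10d$ buckets and store the randomized response of each bucket's occupancy. An insertion redraws its bucket's bit as a noisy one, and $Z_i$ is the bit of $i$'s bucket. A nonmember lands in an occupied bucket with probability at most $1/10$, so the sketch is calibrated. One coordinate affects at most one occupancy, so it is $\varepsilon$-private. ∎

## 6 Potential Applications

**Social networks.** Accepting or ending a friendship is an informed update. Given a degree bound, a device can keep Algorithm 1 in place of its adjacency list and later transmit $B$ once. With $N$ users, any estimator designed for randomized response keeps its distribution up to total variation $N\beta$. Theorem 5 explains why some degree bound must be fixed in advance.

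**Recommendation systems.** Viewing an item is a blind insertion, since it may have been viewed before. Theorem 7 shows that a smaller privacy budget then saves no space. A command to remove an item "if present" rules out more than constant-factor compression.

## 7 Conclusion

Compressed randomized response can be edited without the underlying vector. For informed updates, the cost is a factor $\Theta(\log(2/\varepsilon))$ over a static message. Blind updates and unknown capacity cost much more, and we have determined those costs as well.

The results have limits. Privacy covers one observation of the state, and two observations of Algorithm 1 can reveal the updates between them. The factor $1+\eta$ requires $\varepsilon\le\varepsilon_0(\eta)$. Our constants are large, and we report no experiments. Finally, the $O(d)$-bit sketch for blind insertions is only calibrated, and we do not know the optimal size of an exactly faithful one.
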